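\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newcommand{\eps}{\varepsilon}

\title{Increasing Self-Confidence on Reciprocal Networks:\\
The Worst-Case Settling Time Is a Tower of Exponentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Wang's opinion dynamics model with increasing self-confidence on changing networks, with no connectivity assumption.
We assume that there is at most one truth (static agent) and that each network is reciprocal, meaning that every edge between mobile agents lies on a directed cycle.
This covers all sequences of undirected graphs.
The opinions need not converge, but we prove that the disagreement between neighbors always vanishes in logarithmic average, and we determine how slowly.
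For a fixed number $n$ of agents with opinions in $[0,1]$ and small $\eps$, the worst-case time until the mean disagreement first falls below $\eps$ is a tower of exponentials with a power of $1/\eps$ on top.
Its height is exactly $\lfloor n/2\rfloor$ with a truth and $\lfloor (n+1)/3\rfloor$ without one.
The worst-case logarithmic average at time $t$ has exact order $1/\log\cdots\log t$, with $n-1$ and $\lfloor n/2\rfloor$ logarithms, respectively.
The lower bounds use only matchings and self-loops.
\end{abstract}

\section{Introduction}
In this paper, we determine how long neighbors can keep disagreeing in the opinion dynamics model of Wang~\cite{wang}, where the self-confidence of an agent is the number of signals it has received.
After describing the results, we define the model and relate it to earlier work.
Section~\ref{sec:remove} develops a method for removing agents from a system.
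Sections~\ref{sec:time} and~\ref{sec:rate} use it to prove the two main theorems, each followed by a matching construction.
Section~\ref{sec:conclusion} concludes.

A basic fact about averaging systems is that mutual influence is enough to end disagreement.
If the graphs are undirected, and the weights that an agent gives to itself and to its neighbors are bounded below, then the opinions converge and the edges shrink to length zero~\cite{moreau,lorenz,ht}.
The time this takes, counted in steps with a long edge, is at most exponential in the number of agents~\cite{energy,sharp}.
No connectivity is required, so these results apply when the graphs depend on the opinions and cannot be predicted.

Wang's model also allows arbitrary graph sequences.
The convergence theorems of~\cite{wang}, however, concern a truth in a fixed, periodic, or randomly sampled network.
That paper observes that opinions can oscillate forever when there is no truth, and leaves the general case open.
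To our knowledge, it was not known whether $n$ agents on undirected graphs can keep an edge of length at least $\eps$ at every step.

We show that they cannot, but that they can do so for a time that is a tower of exponentials of height linear in $n$.
The following table gives the worst case over reciprocal networks, for fixed $n\ge2$, as $\eps\to0$ and $t\to\infty$.
Here $\exp_h$ is the $h$-fold iterate of $x\mapsto 2^x$, and $\log^{(p)}$ is the $p$-fold iterate of $\log=\log_2$.

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
 & one truth & no truth\\
\hline
settling time $T(\eps)$ & $\exp_{\lfloor n/2\rfloor}(\eps^{-\Theta(1)})$ & $\exp_{\lfloor (n+1)/3\rfloor}(\eps^{-\Theta(1)})$\\
logarithmic average $\Lambda(t)$ & $\Theta(1/\log^{(n-1)}t)$ & $\Theta(1/\log^{(\lfloor n/2\rfloor)}t)$\\
\hline
\end{tabular}
\end{center}

The linear growth of self-confidence is a borderline case.
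On undirected graphs, growth like a smaller power of time gives a polynomial settling time, while a larger power allows permanent disagreement (Section~\ref{sec:discussion}).

\subsection{The Model}
There are $n\ge2$ agents with initial opinions $x_i(0)\in[0,1]$.
At each step $t=0,1,\dots$, a directed graph $G(t)$ specifies the set $N_i(t)$ of agents that $i$ listens to, called its neighbors.
As in~\cite{wang}, self-loops are allowed and the initial self-confidence, or weight, is $w_i(0)=0$.
The update is
\begin{equation}\label{eq:model}
x_i(t+1)=\frac{w_i(t)x_i(t)+\sum_{j\in N_i(t)}x_j(t)}{w_i(t)+|N_i(t)|},
\qquad w_i(t+1)=w_i(t)+|N_i(t)|.
\end{equation}
An agent without neighbors does not move.
A \emph{truth} is a designated agent that never has a neighbor, and the other agents are \emph{learners}.
We write $m$ for the number of learners, and set
\[
s=1\ \text{ if there is a truth},\qquad s=2\ \text{ if there is none}.
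\]

We call $G(t)$ \emph{reciprocal} if every edge between two learners lies on a directed cycle of $G(t)$.
In particular, $G(t)$ is reciprocal if it is \emph{undirected}, by which we mean that the edges between learners are symmetric.
Edges to the truth are unrestricted.
Our upper bounds hold for each sequence separately, so the graphs may be chosen as any function of the opinions and their history.

The \emph{disagreement} $\Delta(t)$ is the largest value of $|x_i(t)-x_j(t)|$ over the edges $(i,j)$ of $G(t)$, or $0$ if there is no edge.
We define the mean disagreement, the settling time, and the logarithmic average by
\[
\bar\Delta(t)=\frac1t\sum_{r=0}^{t-1}\Delta(r),\qquad
T(\eps)=\inf\{t\ge1:\bar\Delta(t)<\eps\},\qquad
\Lambda(t)=\frac1{\log t}\sum_{r=1}^{t}\frac{\Delta(r)}{r}.
\]
Notice that before time $T(\eps)$ there is a step at which all edges are shorter than $\eps$.
We use a first passage time and a logarithmic average because $\bar\Delta(t)$ itself need not tend to zero (Proposition~\ref{prop:rate}).

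\subsection{Relation to Social Learning with Decaying Weights}
The expected beliefs in Gaussian learning without recall~\cite{rahimian} follow the update~\eqref{eq:model} when the graphs are independent of the noise~\cite{wang}.
Wang and Chazelle~\cite{gaussian} prove polynomial convergence to the truth if every learner hears the truth in every time window of a fixed length; see also~\cite{iterated}.
DeMarzo, Vayanos and Zwiebel~\cite{demarzo} study decaying weights on a fixed network, and Uribe and Jadbabaie~\cite{uribe} study them on uniformly strongly connected sequences.
Under these hypotheses all learners have comparable self-confidence.
In our setting a learner may be silent for a long time, and the ratios $w_i(t)/w_j(t)$ are unbounded.

\subsection{Relation to Cut-Balanced Systems and the $s$-Energy}
Hendrickx and Tsitsiklis~\cite{ht} prove convergence when the influences in the two directions across each cut have a bounded ratio.
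Martin and Girard~\cite{martin} let this ratio diverge slowly, under a connectivity assumption.
The influence of $j$ on $i$ in~\eqref{eq:model} is $1/w_i(t+1)$, so neither condition need hold, even on undirected graphs.

The closest result without connectivity is Chazelle's bound on the $s$-energy~\cite{energy,sharp}.
It gives $\sum_t\Delta(t)\le(3/\rho)^{n-1}$ for undirected or cut-balanced graphs with self-loops, when the nonzero coefficients are at least $\rho$.
Here $\rho$ can be as small as $1/(nt)$ by time $t$, and the bound is then weaker than the trivial one.
A tower of exponentials is also known to occur in bird flocking, where its height is logarithmic in the number of birds~\cite{flocking}.

The building block of our constructions is an agent of small weight that copies an agent of large weight while barely moving it.
This device appears in the non-convergence examples of~\cite{martin,wang}; related examples are in~\cite{moreau,gaussian}.
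We nest it in a hierarchy, and prove that no graph sequence achieves a higher tower.

\section{Removing Agents from the System}\label{sec:remove}
The upper bounds are proved by induction on the number of learners.
If the range of opinions barely shrinks over a long period, then $s$ learners end the period near the old extremes.
We show that these learners met almost no disagreement, and can be deleted at small cost.

\subsection{Admissible Systems}
We first enlarge the class of systems so that it is closed under deletion.
Fix $n$ and $s$.
An \emph{admissible system} on an integer interval $[a,b]$, with $a\ge1$, has at most $n$ agents, opinions in $[0,1]$, and reciprocal graphs.
If $s=1$ it has one or more truths, all with the same opinion, and if $s=2$ it has none.
The learners have integer weights satisfying
\[
0\le w_i(t)\le nt,\qquad w_i(t+1)\ge w_i(t)+|N_i(t)|,
\]
and a learner with at least one neighbor moves according to
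\begin{equation}\label{eq:adm}
x_i(t+1)=x_i(t)+\frac1{w_i(t+1)}\sum_{j\in N_i(t)}\big(x_j(t)-x_i(t)\big).
\end{equation}
With reciprocal graphs and at most one truth, the model~\eqref{eq:model} is admissible on $[1,b]$ for every $b$.
An admissible system remains so on any subinterval.

Each new opinion is a convex combination of the old ones.
Hence the largest opinion never increases, the smallest never decreases, and their difference, the \emph{spread} $R(t)$, is nonincreasing.

Let $\delta_i(t)$ be the diameter of the set of opinions of the agents reachable from $i$ in $G(t)$, including $i$ itself.
By reciprocity, the learners reachable from a learner $i$ are exactly those in its strongly connected component.
So $\delta_i(t)$ is the same for all members of a component.
For a set $D$ of learners, let $\delta_D(t)=\sum_{i\in D}\delta_i(t)$.

\subsection{The Exposure}
Let $[\alpha,\beta]\subseteq[0,1]$ contain all opinions at time $a$.
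The \emph{exposure} of learner $i$ is
\[
y_i(t)=w_i(t)\min\{\beta-x_i(t),\ x_i(t)-\alpha\}.
\]
Let $z_j(t)$ stand either for $\beta-x_j(t)$ or for $x_j(t)-\alpha$, with the same choice for all agents.
Then $z_j(t)\ge0$, and~\eqref{eq:adm} gives
\begin{equation}\label{eq:mono}
w_i(t+1)z_i(t+1)\ \ge\ w_i(t)z_i(t)+\sum_{j\in N_i(t)}z_j(t).
\end{equation}
In particular, $y_i(t)$ is nondecreasing.
Inequality~\eqref{eq:mono} is a form of the influence indicator estimate of~\cite{wang}.
We combine it with a spreading argument in the style of the wet and dry agents of~\cite{energy}.

\begin{lemma}\label{lem:quiet}
Let $0<\sigma\le n^{-5}$ and $b\ge\sigma^{-2}$.
If $y_i(b)\le\sigma^{3n}b$, then $\sum_{a\le t<b}\delta_i(t)\le\sigma b$.
\end{lemma}

\begin{proof}
Choose $z$ so that $y_i(b)=w_i(b)z_i(b)$.
Let $\zeta=\sigma/(3n^2)$, $K=\lceil\zeta b\rceil$, and $\zeta_r=\zeta(\zeta/n)^r$.
Since $\zeta/n>\sigma^2$, we have $K\le2\zeta b$ and
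\begin{equation}\label{eq:toolarge}
K\zeta_{n-1}>\sigma^{2n+2}b\ge w_i(b)z_i(b).
\end{equation}

Say that a step $t$ is of the first kind if some agent $j\ne i$ reachable from $i$ has $z_j(t)>\zeta$.
Suppose there are $n^2K$ such steps, and divide them into $n$ consecutive rounds of $nK$ steps.
We choose distinct learners $j_1,j_2,\dots$, stopping when $i$ is chosen, such that $w_{j_r}z_{j_r}\ge K\zeta_{r-1}$ at the end of round $r$.
By~\eqref{eq:mono} and $w_{j_r}\le nb$, this implies $z_{j_r}\ge\zeta_r$ from then until time $b$.

Suppose $U=\{j_1,\dots,j_{r-1}\}$ has been chosen and $i\notin U$.
At each step of round $r$, follow a simple path from $i$ to the agent $j$ until it first meets $U\cup\{j\}$.
The preceding vertex is a learner outside $U$, and it has a neighbor whose $z$-value is at least $\zeta_{r-1}$.
Some learner plays this role at least $K$ times in the round.
By~\eqref{eq:mono}, we may take it as $j_r$.
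There are at most $n$ learners, so $i=j_r$ for some $r\le n$.
This contradicts~\eqref{eq:toolarge}.

Say that a step is of the second kind if $i$ has a neighbor and $z_i(t)>\zeta$.
If there were $K+1$ such steps, then $w_iz_i>K\zeta$ at the last of them, again contradicting~\eqref{eq:toolarge}.

At all other steps $\delta_i(t)\le\zeta$.
The sum is therefore at most $\zeta b+(n^2+1)K\le(2n^2+3)\zeta b\le\sigma b$.
\end{proof}

Learners of small exposure exist whenever the spread is nearly constant.

\begin{lemma}\label{lem:extreme}
Suppose there are at least $s$ learners, and $\alpha,\beta$ are the smallest and largest opinions at time $a$.
If $R(t)>R(a)-\theta$, then at least $s$ learners satisfy $y_i(t)\le n\theta t$.
\end{lemma}

\begin{proof}
The smallest and largest opinions at time $t$ are within $\theta$ of $\alpha$ and $\beta$, respectively.
Without a truth, at least two learners hold one of these opinions.
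If there are truths, they share one opinion, so at least one learner does.
Now use $w_i(t)\le nt$.
\end{proof}

\subsection{Deleting Learners of Small Exposure}
Below, primes denote the quantities of a smaller system.

\begin{lemma}\label{lem:delete}
Let $D$ be a set of learners, and suppose $w_j(t)\ge\mu(t)>0$ for all learners $j\notin D$ and $a\le t<b$.
There is an admissible system on $[a,b]$, whose learners are those outside $D$, such that
\[
\Delta(t)\le\Delta'(t)+\delta_D(t)+2n\sum_{a\le r<t}\frac{\delta_D(r)}{\mu(r)}\qquad(a\le t<b).
\]
\end{lemma}

\begin{proof}
At each step, erase all edges that start in a strongly connected component meeting $D$, and then delete $D$.
The other components have no edges to $D$ and remain intact, so the new graphs are reciprocal.
Keep the same weights and the same opinions at time $a$.

Let $e(t)$ be the largest difference between the opinions of an agent in the two systems.
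A learner whose edges were kept applies the same convex combination in both.
Any other learner outside $D$ stays still in the new system, and moves by at most $n\delta_D(t)/\mu(t)$ in the old one.
Hence $e(t+1)\le e(t)+n\delta_D(t)/\mu(t)$.
Finally, in the old system an erased edge has length at most $\delta_D(t)$, and a kept edge has length at most $\Delta'(t)+2e(t)$.
\end{proof}

The error in Lemma~\ref{lem:delete} can be large if a remaining learner has small weight.
Such a learner is rarely active, however, so we can delete it too.
From now on, let $\kappa=12n^2$.

\begin{lemma}\label{lem:reduce}
Let $0<\gamma\le n^{-5}$ and $\gamma^{-\kappa}\le a<b\le a/\gamma$.
Suppose there are at most $m$ learners, and $d$ of them satisfy $y_i(b)\le\gamma^\kappa b$.
Then $[a,b)$ can be divided into at most $(n+1)^2$ pieces with the following property.
For each piece $[u,v)$, there is an admissible system on $[u,v]$ with at most $m-d$ learners such that
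\begin{equation}\label{eq:reduce}
\Delta(t)\le\Delta'(t)+\gamma+\xi(t)\quad(u\le t<v),
\qquad\text{where } \xi(t)\ge0 \text{ and } \sum_{u\le t<v}\xi(t)\le\gamma a.
\end{equation}
\end{lemma}

\begin{proof}
Let $Q_r=\gamma^{3n-2r}a$ for $0\le r\le n+1$, so that $1\le Q_0<Q_1<\cdots$.
Lemma~\ref{lem:quiet} applies with $\sigma=\gamma^{3n+1}$, because $3n(3n+1)\le\kappa$.
Thus each of the $d$ learners satisfies $\sum_{a\le t<b}\delta_i(t)\le\sigma b\le Q_0$.

Cut $[a,b)$ at each time when some weight first reaches or passes some $Q_r$.
There are at most $n(n+2)$ cuts.
Within a piece $[u,v)$, every weight stays on one side of every threshold.
There are at most $n$ learners, so for some $0\le r\le n$ no weight lies in $[Q_r,Q_{r+1})$ during the piece.

Let $D$ consist of the $d$ given learners and all learners of weight less than $Q_r$.
A learner of the latter type has a neighbor in at most $Q_r+1\le2Q_r$ steps of the piece.
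Hence
\[
\sum_{u\le t<v}\delta_D(t)\le2nQ_r\le2n\gamma^na\le\gamma a.
\]
Apply Lemma~\ref{lem:delete} on $[u,v]$ with $\mu=Q_{r+1}$, and take $\xi=\delta_D$.
The last term in that lemma is at most $4n^2Q_r/Q_{r+1}=4n^2\gamma^2\le\gamma$.
\end{proof}

\section{The Settling Time}\label{sec:time}
Throughout this section, the height of a system with $m$ learners is
\[
h=\Big\lfloor\frac{m+1}{s+1}\Big\rfloor.
\]
It equals $\lfloor n/2\rfloor$ with one truth and $\lfloor(n+1)/3\rfloor$ with none.

\subsection{The Upper Bound}

\begin{theorem}\label{th:time}
There is an absolute constant $C$ with the following property.
If the system~\eqref{eq:model} has at most one truth and all its graphs are reciprocal, then for $0<\eps\le1/2$,
\[
T(\eps)\le\exp_h\big(\eps^{-Cn^{11}}\big).
\]
\end{theorem}

\begin{proof}
Call $[a,b]$ an \emph{$\eps$-dispute} of an admissible system if
\[
\sum_{a\le r<t}\Delta(r)\ge\eps t-a\qquad\text{for all }a\le t\le b.
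\]
Since $\Delta\le1$, every subinterval of an $\eps$-dispute is an $\eps$-dispute.
In the model~\eqref{eq:model}, $[1,b]$ is an $\eps$-dispute whenever $b<T(\eps)$.

Let $F_m(\eps)$ be the supremum of $\log(b/a)$ over all $\eps$-disputes of admissible systems with at most $m$ learners, and set $F_{-1}=F_0$.
It is nonincreasing in $\eps$ and at least $\log(1/\eps)$.
For $m<s$ we have $\Delta=0$, so $F_m(\eps)=\log(1/\eps)$.
For $m\ge s$, suppose that
\[
f=F_{m-s}(\eps/2)\qquad\text{and}\qquad g=F_{m-s-1}(\eps/2)
\]
are finite. We claim that
\begin{equation}\label{eq:rec}
\log\big(1+F_m(\eps)\big)\le B\big(\log(1+f)+g\big),\qquad B=208n^5.
\end{equation}
The bound on $F_m$ is polynomial in $f$ and exponential only in $g$.
This is why each level of the tower takes $s+1$ learners.

To prove the claim, set
\[
\ell=\lceil(n+1)^2g\rceil+2,\quad \gamma=2^{-\ell},\quad k=\lfloor f\rfloor+1,\quad
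\sigma=\frac{\gamma^{\kappa+2}}{k},\quad \theta=\frac{\sigma^{3n}}{n}.
\]
Since $g\ge\log(2/\eps)$, we have $\gamma\le\min\{n^{-5},\eps/4\}$.
Consider a system with at least $s$ and at most $m$ learners, and an $\eps$-dispute $[a,b]$ with $a\ge\sigma^{-2}$ and $b=2^{\ell+k}a$.
We show in three stages that
\begin{equation}\label{eq:drop}
R(b)\le R(a)-\theta.
\end{equation}
Suppose not.
Measure the exposures from the extreme opinions at time $a$, and let $c=2^\ell a$.
For $c\le t\le b$, let $D(t)$ be the set of learners with $y_i(t)\le\gamma^\kappa t$.

\smallskip\noindent\emph{Stage 1: $|D(t)|\le s$.}
Otherwise, apply Lemma~\ref{lem:reduce} with $d=s+1$ on $[a',t]$, where $a'=\lceil\gamma t\rceil\ge a\ge\gamma^{-\kappa}$.
For each piece $[u,v)$ and each $u\le t'\le v$, inequality~\eqref{eq:reduce} gives
\[
\sum_{u\le r<t'}\Delta'(r)\ge\eps t'-u-\gamma t'-\gamma a'\ge\frac{\eps}{2}t'-u.
\]
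So $[u,v]$ is an $\eps/2$-dispute with at most $m-s-1$ learners.
Adding over the pieces gives $\log(t/a')\le(n+1)^2g$.
But $a'\le2\gamma t$, so $\log(t/a')\ge\ell-1>(n+1)^2g$, a contradiction.

\smallskip\noindent\emph{Stage 2: $D(t)$ does not depend on $t$.}
By Lemma~\ref{lem:extreme}, at least $s$ learners satisfy $y_i(t)\le n\theta t$.
Since $2n\theta\le\gamma^\kappa$, they belong to $D(t)$.
By Stage 1, they are all of $D(t)$, and $|D(t)|=s$.
If $c\le t<b$ and $i\in D(t+1)$, then
\[
y_i(t)\le y_i(t+1)\le n\theta(t+1)\le\gamma^\kappa t,
\]
so $i\in D(t)$.
Thus $D(t)$ is a fixed set $D$.
Throughout $[c,b]$, its members satisfy $y_i(t)\le\sigma^{3n}t$, and the other learners satisfy $w_j(t)\ge y_j(t)>\gamma^\kappa t$.

\smallskip\noindent\emph{Stage 3: deleting $D$.}
Lemma~\ref{lem:quiet} gives $\sum_{c\le r<t}\delta_D(r)\le2\sigma t$ for $c\le t\le b$.
Dividing $[c,b)$ into $k$ intervals of the form $[u,2u)$, we obtain $\sum_{c\le r<b}\delta_D(r)/r\le4\sigma k$.
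Apply Lemma~\ref{lem:delete} on $[c,b]$ with $\mu(t)=\gamma^\kappa t$.
Its last term is at most $8n\sigma k\gamma^{-\kappa}=8n\gamma^2\le\gamma$.
Therefore
\[
\sum_{c\le r<t}\Delta'(r)\ge\eps t-c-2\sigma t-\gamma t\ge\frac{\eps}{2}t-c\qquad(c\le t\le b).
\]
So $[c,b]$ is an $\eps/2$-dispute with at most $m-s$ learners, although $\log(b/c)=k>f$.
This proves~\eqref{eq:drop}.

\smallskip
Now take any $\eps$-dispute $[a_0,b_0]$ of such a system, and let $S=1/\sigma\ge\ell+k$.
Starting at time $S^2a_0$, divide it into intervals whose endpoints have ratio $2^{\ell+k}$.
By~\eqref{eq:drop}, at most $1/\theta=nS^{3n}$ of them are complete.
Hence
\[
1+\log(b_0/a_0)\le1+2\log S+S(1+nS^{3n})\le S^{4n}.
\]
The same bound is immediate for systems with fewer than $s$ learners.
Finally, $\log S\le\log(1+f)+(\kappa+2)\ell$, where $\kappa+2\le13n^2$ and $\ell\le4n^2g$.
This proves~\eqref{eq:rec}.

It remains to solve the recurrence.
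For $-1\le i\le n$, let $\phi_i=1+F_i(2^{i-n}\eps)$.
By~\eqref{eq:rec} and induction, these numbers are finite and
\[
\log\phi_i\le B(\log\phi_{i-s}+\phi_{i-s-1})\qquad(i\ge s).
\]
Let $\Phi_j$ be the largest $\phi_i$ with $\lfloor(i+1)/(s+1)\rfloor\le j$.
Then $\Phi_0\le n+2+\log(1/\eps)$.
Since $2s\ge s+1$, at most two applications of the last inequality give $\log\Phi_j\le A\Phi_{j-1}$, where $A=3B^2$.
Consequently $2A\Phi_j\le2^{2A\Phi_{j-1}}$, and
\[
T(\eps)\le2^{F_m(\eps)}+1\le2^{\Phi_h}\le\exp_h\big(2^{2A\Phi_0}\big)\le\exp_h\big(\eps^{-2A(n+3)}\big).
\]
As $A=O(n^{10})$, the theorem follows.
\end{proof}

\subsection{Retraining an Agent}\label{sec:retrain}
We now turn to lower bounds.
To \emph{join} two learners is to let each listen to the other, and to join a learner to the truth is to let it listen to the truth.
In our two main constructions every graph is a matching together with self-loops, so $w_i(t)\le2t$.
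A self-loop alone increases the weight of an agent without changing its opinion.

Let \emph{epoch $j$} be the time interval $[2^j,2^{j+1})$.
A learner is \emph{ready} for epoch $j$ if its weight at time $2^j$ is at least $2^{j-1}$.
This holds if it had a neighbor at every step of the previous epoch, or at step $0$ when $j=0$.
During epoch $j$, a ready learner moves by at most $2^{1-j}$ each time it is joined to another agent.

A \emph{retraining of order $q$}, for an integer $q\ge1$, involves a pupil and a teacher and lasts $4q$ epochs.
The pupil has no edges in the first $4q-1$ epochs.
In the last epoch, it is joined to the teacher for the first $4^{-q}$ fraction of the steps, and has only a self-loop for the rest.
We require that the teacher be ready for this epoch and be joined to nobody else during it.

\begin{lemma}\label{lem:retrain}
In the last epoch of a retraining of order $q$, the teacher moves by at most $2\cdot4^{-q}$.
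The pupil ends within $6\cdot4^{-q}$ of the opinion that the teacher held at the start of that epoch, and is ready for the next epoch.
\end{lemma}

\begin{proof}
Let the last epoch start at time $t$.
Since $t$ is a power of two and $t\ge2^{4q-1}$, the number $4^{-q}t$ of joint steps is an integer.
The teacher moves by at most $2/t$ in each of them.
The weight of the pupil at time $t$ equals its weight at time $2^{1-4q}t$, so it is at most $4\cdot16^{-q}t$.
By~\eqref{eq:model}, the pupil's final opinion is an average of its old opinion, with this weight, and of $4^{-q}t$ opinions of the teacher.
The share of the old opinion is at most $4\cdot4^{-q}$, which gives the bound.
The pupil has a neighbor at every step of the epoch, so it is ready for the next.
\end{proof}

Thus a pupil that waits for about $q$ epochs changes its teacher by an amount exponentially small in $q$.
The teacher can then serve for exponentially many epochs, while its own replacement waits.

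\subsection{The Bound Is Tight}
Let $q\ge256$ be a power of two, and set $q_1=q$ and $q_{k+1}=2^{q_k}$.
There are two \emph{sides}, with target opinions $0$ and $1$.
If there is a truth, it has opinion $0$ and represents side $0$ by itself.
So learners are needed for $s$ sides.

Arrange the learners in levels $1,\dots,h$.
At any time, each level has one learner \emph{on duty} for each of the $s$ sides.
Each level $k<h$ also has one \emph{spare}.
This uses $(s+1)h-1\le m$ learners, and any others stay isolated.
The two \emph{front agents} are the level-$1$ learners on duty, together with the truth if there is one.
We specify the graphs for step $0$ and the first $8q_h$ epochs.

\begin{enumerate}
\item From step $1$ on, every learner on duty has a self-loop.
\item The front agents are joined at every step that is a multiple of $q^2$, including step $0$.
\item For each level $k<h$, the epochs are grouped into consecutive shifts of $4q_k$ epochs, which are assigned to the $s$ sides in turn.
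During a shift, the spare undergoes a retraining of order $q_k$.
Its teacher is the level-$(k+1)$ learner on duty for the assigned side in the last epoch of the shift.
When the shift ends, the spare exchanges roles with the level-$k$ learner on duty for that side.
\end{enumerate}

Learners on duty above level $1$ start at their target, and spares start anywhere.
All of these have only a self-loop at step $0$.
The front agent of side $1$ has a self-loop at step $0$, in addition to the edge of rule 2.
If there is a truth, this agent starts at $1$.
Otherwise it starts at $0$, while the front agent of side $0$ starts at $1$ and has no self-loop at step $0$.
In both cases $\Delta(0)=1$, and at time $1$ the front agents of sides $0$ and $1$ hold the opinions $0$ and $1/2$.

A learner is ready for every epoch in which it is on duty.
At level $k\ge2$, it teaches at most one pupil per epoch, and so moves by at most $2\cdot4^{-q_{k-1}}=2/q_k^2$ per epoch.
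Epoch $j$ contains at most $2^j/q^2$ multiples of $q^2$, so the bound $2/q_k^2$ also holds for $k=1$.
A term of duty at level $k$ lasts at most $8q_k$ epochs.
The total movement during a term is therefore at most $16/q_k$.

Let $e_k$ be the largest distance between a level-$k$ learner on duty and its target, leaving out the first term of the front agent of side $1$.
Lemma~\ref{lem:retrain} gives
\[
e_h\le\frac{16}{q_h},\qquad
e_k\le e_{k+1}+6\cdot4^{-q_k}+\frac{16}{q_k}\le e_{k+1}+\frac{17}{q_k}\quad(k<h).
\]
Hence $e_1\le17\sum_k1/q_k\le1/8$.
During the term that was left out, the distance is at most $1/2+1/8$.
So the front agents always differ by at least $1/4$, and
\[
\bar\Delta(t)\ge\frac1{4q^2}\qquad\text{for all }1\le t\le2^{8q_h}.
\]
Notice that $2^{8q_h}>\exp_h(q)$.
Choosing $q$ as the largest power of two with $4q^2\le1/\eps$, we obtain the following.

\begin{proposition}\label{prop:time}
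For every $n\ge2$ and $0<\eps\le2^{-18}$, with one truth or with none, there is a system~\eqref{eq:model} whose graphs are matchings with self-loops and for which
\[
T(\eps)>\exp_h\big(\tfrac14\eps^{-1/2}\big).
\]
\end{proposition}

With two more learners $i$ and $j$, the disagreement can be made uninterrupted.
Start $i$ at $1$ and $j$ at $0$.
At every step, give both a self-loop and join them.
Now let every learner on duty, including those of level $1$, start at its target and have a self-loop at step $0$.
In rule 2, instead of joining the front agents to each other, join $i$ to that of side $1$ and $j$ to that of side $0$.
The front agents do not move at step $0$, and the estimates above still hold.

The learners $i$ and $j$ have a common weight $w(t)\le3t$.
By~\eqref{eq:model}, $w(t)(x_i(t)-x_j(t))$ is the sum of the differences between the front agents over the multiples of $q^2$ before $t$.
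This sum is at least $t/(4q^2)$.
We have shown:

\begin{proposition}\label{prop:every}
Let $h\ge1$, and let $q\ge256$ be a power of two.
With one truth or with none, there is a system~\eqref{eq:model} with $(s+1)h+1$ learners and undirected graphs in which two fixed learners are joined, and differ by at least $1/(12q^2)$, at every step $t\le\exp_h(q)$.
\end{proposition}

\section{The Long-Run Rate}\label{sec:rate}
Disagreement can return after the settling time.
We now determine how much of it there can be over the whole history.
Throughout this section,
\[
p=\lfloor m/s\rfloor.
\]
It equals $n-1$ with one truth and $\lfloor n/2\rfloor$ with none.

\subsection{The Upper Bound}

\begin{theorem}\label{th:rate}
If the system~\eqref{eq:model} has at most one truth and all its graphs are reciprocal, then
\[
\Lambda(t)=O\big(1/\log^{(p)}t\big)\qquad(t\to\infty),
\]
with constants depending only on $n$.
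In particular, for each $\eps>0$, the steps with an edge of length at least $\eps$ have logarithmic density zero.
\end{theorem}

\begin{proof}
For an integer $L\ge1$, let $E_m(L)$ be the supremum of $\sum_{a\le t<b}\Delta(t)/t$ over admissible systems with at most $m$ learners and $b\le2^La$.
Clearly $E_m(L)\le L$.
It suffices to prove, by induction on $p\ge1$, that
\begin{equation}\label{eq:E}
E_m(L)=O\big(L/\log^{(p-1)}L\big),
\end{equation}
where $\log^{(0)}L=L$.

Let $p=1$.
Then there is at most one learner if $s=1$, and there are at most three if $s=2$.
Discard the steps at which a learner of weight zero has a neighbor; there are at most three.
At any other step $t$, each learner gives a coefficient of at least $\rho=1/(n(t+1))$ to itself and to each neighbor.
We claim that the spread drops by at least $\rho\Delta(t)/2$.

This is clear for $s=1$.
If $s=2$ and $\Delta(t)>0$, exactly one strongly connected component has more than one agent.
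If it has two agents, both end at distance at least $\rho\Delta(t)$ from both old extremes, and every pair of agents contains one of them.
If it has three agents, label them so that $x_1\le x_2\le x_3$, and assume by symmetry that $x_3-x_2\ge R(t)/2$.
Every agent gives a coefficient of at least $\rho$ to agent $1$ or agent $2$.
So the largest opinion drops by at least $\rho R(t)/2$.
This proves the claim, and summing it gives $E_m(L)\le3+4n$.

Now let $p\ge2$, and consider a system with at least $s$ learners.
Let $\ell$ be an integer with $\gamma=2^{-\ell}\le n^{-5}$.
Divide $[a,b)$ into at most $L/\ell+1$ blocks of the form $[u,2^\ell u)$, the last possibly shorter.
Each block contributes at most $\ell$ to the sum.
We use this bound for the first $\kappa$ blocks, and for the at most $n2^{\kappa\ell}$ blocks in which the spread drops by at least $\gamma^\kappa/n$.

For every other block, Lemma~\ref{lem:extreme} shows that Lemma~\ref{lem:reduce} applies with $d=s$.
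By~\eqref{eq:reduce}, each piece of the block contributes at most $E_{m-s}(\ell)+\gamma\ell+\gamma\le E_{m-s}(\ell)+1$.
Therefore
\[
E_m(L)\le(\kappa+n2^{\kappa\ell})\,\ell+(n+1)^2\Big(\frac L\ell+1\Big)\big(E_{m-s}(\ell)+1\big).
\]
For large $L$, take $\ell=\lfloor(\log L)/(2\kappa)\rfloor$.
The first term is $O(\sqrt L\log L)$.
By induction, the second is $O(L/\log^{(p-2)}\ell)=O(L/\log^{(p-1)}L)$.
This proves~\eqref{eq:E}.
\end{proof}

\subsection{The Bound Is Tight}
We build a single infinite graph sequence that attains this rate at all large times.
For $p=1$, one edge of length $1$ at step $1$ suffices.
Let $p\ge2$.
Since pauses in the disagreement are now allowed, no spares are needed.

Use levels $1,\dots,p$, each with one learner for each of the $s$ sides.
All these learners start at their targets, and any others stay isolated.
The front agents are defined as before.
A learner in a level has a self-loop at every step, except as prescribed by its own retrainings.

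A \emph{bout} is an epoch in which the front agents are joined for the first sixteenth of the steps.
For an integer $q\ge8$, let $q_1=q$ and $q_{k+1}=2^{q_k}$, and define schedules $P_1,\dots,P_p$ as follows.
The schedule $P_1$ is one bout.
The schedule $P_{k+1}$ repeats the following two parts $q_{k+1}$ times:
\begin{enumerate}
\item Run $P_k$.
\item Give all level-$k$ learners a simultaneous retraining of order $q_k$, each taught by the level-$(k+1)$ learner of its side.
\end{enumerate}
Starting at epoch $4$, run $P_p$ for $q=8,9,10,\dots$ in succession.
The learners in a bout, and the teachers, are always ready.

We first bound the distances to the targets.
For $k\ge2$, one copy of $P_k$ moves a level-$k$ learner by at most $q_k\cdot2\cdot4^{-q_{k-1}}=2/q_k$.
Level $p$ is never retrained, and its distance from the target stays below $\sum_{q\ge8}2\cdot2^{-q}=1/64$.

For $2\le k<p$, level $k$ is retrained after every copy of $P_k$.
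Let $e_k$ be the supremum of its distance from the target during these copies, with $e_p\le1/64$.
Let $q_k^*$ be the value of $q_k$ for $q=8$.
By Lemma~\ref{lem:retrain},
\[
e_k\le e_{k+1}+6\cdot4^{-q_k^*}+\frac2{q_k^*}\le e_{k+1}+\frac3{q_k^*}.
\]
Hence, at the start of any bout, each front agent is within
\[
\frac1{64}+\sum_{k\ge2}\frac3{q_k^*}+6\cdot4^{-8}\le\frac18
\]
of its target.
During a bout in epoch $j$, it moves by at most $(2^j/16)\,2^{1-j}=1/8$.
So $\Delta(t)\ge1/2$ at $2^j/16$ steps of the epoch.
The bout therefore contributes at least $1/64$ to $\sum_t\Delta(t)/t$, and $\bar\Delta(2^{j+1})\ge1/64$.
It also lowers the front agent of side $1$ by at least $1/128$, since the weight of this agent is at most $2^{j+2}$.

Next we count the bouts.
We claim that every initial segment of $P_k$ has at most $4kq$ epochs per bout.
This is clear for $k=1$.
A complete $P_k$ contains at least $q_k/q$ bouts, and the retraining that follows it takes $4q_k$ epochs.
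So passing from $P_k$ to $P_{k+1}$ adds at most $4q$ epochs per bout, which proves the claim.

Suppose epoch $J$ belongs to the run with parameter $q>8$.
The previous run contained at least $\exp_{p-1}(q-1)$ epochs, so $q\le1+\log^{(p-1)}J$.
Before epoch $J$ there have been at least $(J-4)/(4pq)=\Omega(J/\log^{(p-1)}J)$ bouts.
Taking $J=\lfloor\log t\rfloor$, we obtain the following.

\begin{proposition}\label{prop:rate}
For every $n\ge2$, with one truth or with none, there is a system~\eqref{eq:model} whose graphs are matchings with self-loops and for which $\Lambda(t)=\Omega(1/\log^{(p)}t)$ for all large $t$.
If $p\ge2$, then in addition $\limsup_{t}\bar\Delta(t)\ge1/64$, and the opinions do not converge.
\end{proposition}

\subsection{Discussions: The Assumptions and Multiple Truths}\label{sec:discussion}
Neither hypothesis of Theorems~\ref{th:time} and~\ref{th:rate} can be dropped.
If a learner always listens to two agents who hold the opinions $0$ and $1$ and have no neighbors, then $\Delta(t)\ge1/2$ forever.
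We may regard these two agents either as truths or as learners in a non-reciprocal graph.

The theorems do give information about multiple truths in $\mathbb R^d$, when the graphs are reciprocal.
Project the opinions onto a direction orthogonal to the affine hull of the truths, and rescale them to $[0,1]$.
All truths then share one opinion, so the projected system is admissible.
Both upper bounds hold for it, with $h=\lfloor(m+1)/2\rfloor$ and $p=m$.

Self-loops are not the cause of the tower.
Following the remark on colliding agents in~\cite{wang}, replace each learner by two copies with the same initial opinion.
Duplicate every other edge, and replace each self-loop by an edge between the two copies.
The opinions evolve as before.
So undirected graphs without self-loops also give a tower of height linear in $n$.

Finally, we compare linear self-confidence with other growth rates, using the standard quadratic Lyapunov function.
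Consider~\eqref{eq:adm} on undirected graphs, with any positive nondecreasing weights such that $w_i(t+1)\ge2|N_i(t)|$.
Translate the truth, if there is one, to $0$.
Let $x$ be the vector of the learners' opinions at time $t$, let $W=\mathrm{diag}(w_i(t+1))$, and let $\mathcal L$ be the principal submatrix of the graph Laplacian indexed by the learners.
The next vector is $x^+=x-W^{-1}\mathcal Lx$.
Since $0\preceq\mathcal L\preceq W$,
\[
(x^+)^TWx^+\le x^TWx-x^T\mathcal Lx\le x^TWx-\Delta(t)^2.
\]
Summing, and using $x_i^2\le1$, gives $\sum_{r<t}\Delta(r)^2\le\sum_iw_i(t)$.
If $w_i(t)\le Kt^\omega$ for $t\ge1$, with $0\le\omega<1$, then $T(\eps)\le1+(nK/\eps^2)^{1/(1-\omega)}$.
If instead $w_i(t)=Kt^\omega$ with $\omega>1$ and $K$ large, two permanently joined agents starting at $0$ and $1$ stay at distance at least $1/2$.
Wang's rule is the case $\omega=1$, where this Lyapunov bound gives no decay.

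\section{Conclusion}\label{sec:conclusion}
We proved that, on reciprocal networks with at most one truth, disagreement under increasing self-confidence vanishes in logarithmic average for every graph sequence.
We found the exact worst-case order of this average, an iterated logarithm, and the exact height of the tower that gives the worst-case settling time.
Both come from agents who stay silent until they are easy to persuade, and then regain their confidence.
The power of $1/\eps$ at the top of the tower remains undetermined, as does the exact height for graphs without self-loops.

\end{document}
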